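# A Short Proof of the Two-Thirds Efficiency Bound for Cournot Games with Affine Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Johari and Tsitsiklis showed that when the price function of a Cournot game is affine, every pure Nash equilibrium attains at least $2/3$ of the maximal aggregate surplus, and that this constant is tight. Their theorem covers consumers with concave utilities that are nonnegative at zero, and producers with convex costs that vanish at zero. We prove it in a few lines, by testing the equilibrium condition at two thirds of an efficient allocation. The proof needs no reduction to linear utilities, no search for a worst case game, and no differentiability. The same calculation gives the exact constant $(2N+4)/(3N+5)$ for $N$ players. A second short argument recovers their bound $2N/(2N+1)$ for convex supply or concave demand, when the utilities or costs are differentiable and the players' marginal values agree at the equilibrium. This includes monopsony and monopoly.

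## 1 Introduction

The players of a Cournot game choose quantities, and their total determines the price. They may be consumers facing a supply curve (*oligopsony*) or producers facing a demand curve (*oligopoly*). Because each player anticipates its own effect on the price, an equilibrium need not maximize aggregate surplus, which is total utility less total cost.

The main theorem of Johari and Tsitsiklis [7, Theorems 12 and 19] limits this *efficiency loss* to one third when the price function is affine, utilities are concave, and costs are convex; see also [8]. Their proof first disposes of degenerate cases and reduces to linear utilities. It then describes the worst game by a nonlinear program, symmetrizes the solution, lets the number of players grow, and minimizes over the remaining parameters. Tsitsiklis and Xu [13] refined the bound and treated convex demand, and Pang et al. [9] extended it to networks of markets. Both papers also proceed by a reduction to linear costs.

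Our proof has two steps. First, we sum the equilibrium conditions against an arbitrary allocation and complete squares. This gives a lower bound on the equilibrium surplus in which the equilibrium no longer appears. Second, we evaluate that bound at two thirds of an efficient allocation, and concavity gives the theorem. No earlier result is invoked.

The first step belongs to a familiar line of work. Correa, Schulz, and Stier-Moses [2] combined a variational inequality with the estimate $x(z-x)\le z^2/4$ to give a short proof of the Roughgarden–Tardos bound for selfish routing [11]. They later revisited the proportional allocation mechanism in the same spirit [3]. Summed first order conditions also underlie local smoothness [10]. Harks and Miller [5] bound the efficiency loss of general cost sharing methods, including marginal cost pricing, by a quantity that must then be evaluated for each class of cost functions. Recently, Jiang, Nie, and Skoulakis [6] treated identical storage operators facing linear prices by testing a variational inequality at the optimum and at zero.

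Rescaled benchmarks also have precedents, in the bicriteria bound of [11] and in the shaded bids used to analyze auctions [12]. Our contribution is the observation that the rescaled optimum settles the Cournot theorem at once, for arbitrary asymmetric players. We have not seen this argument elsewhere, and it is simpler than the other proofs known to us. We claim no novelty for the bounds themselves.

Section 2 proves the theorem for oligopsony, including tightness. It then gives two supplements on which the main proof does not depend: the exact constant for $N$ players, and a short proof of the other efficiency bounds of [7]. Section 3 transfers these results to oligopoly by a change of sign.

## 2 Cournot Oligopsony

There are $N\ge1$ consumers. Consumer $n$ chooses a quantity $x_n\ge0$ and has utility function $U_n$. For a vector $\boldsymbol x\ge0$, write $|\boldsymbol x|=\sum_n x_n$. Given a price function $p$, the payoff of consumer $n$ and the aggregate surplus are

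$$Q_n(\boldsymbol x)=U_n(x_n)-x_n\,p(|\boldsymbol x|),\qquad W(\boldsymbol x)=\sum_n U_n(x_n)-\int_0^{|\boldsymbol x|}p(u)\,du. \tag{1}$$

A vector $\boldsymbol x\ge 0$ is a *Nash equilibrium* if no consumer can raise its payoff by changing only its own quantity.

**Assumption 1** *Each $U_n:[0,\infty)\to\mathbb R$ is concave, and $U_n(0)\ge0$.*

**Assumption 2** *The price function is $p(q)=aq+b$, where $a>0$ and $b\in\mathbb R$.*

These assumptions are weaker than those of [7, Theorem 12], where the utilities are also nondecreasing and continuously differentiable, and $b\ge0$.

**Theorem 1** *Under Assumptions 1 and 2, every Nash equilibrium $\boldsymbol x$ satisfies*

$$W(\boldsymbol x)\ge\tfrac23\,W(\boldsymbol y)\quad\text{for all }\boldsymbol y\ge0. \tag{2}$$

*The constant is tight for every such $p$. For each $\delta>0$, there are a number $N$, linear utilities (increasing if $b\ge0$), and a Nash equilibrium $\boldsymbol x$ with $0<W(\boldsymbol x)\le(\frac23+\delta)\max_{\boldsymbol y\ge0}W(\boldsymbol y)$.*

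*Proof.* Put $V_n(u)=U_n(u)-bu$ and $V(\boldsymbol z)=\sum_nV_n(z_n)$. Then $V$ is concave, $V(\boldsymbol 0)\ge0$, and

$$Q_n(\boldsymbol z)=V_n(z_n)-az_n|\boldsymbol z|,\qquad W(\boldsymbol z)=V(\boldsymbol z)-\tfrac a2|\boldsymbol z|^2.$$

Fix any $\boldsymbol z\ge0$, and let $q=|\boldsymbol x|$ and $s=|\boldsymbol z|$. The first order condition for consumer $n$ is

$$V_n(z_n)-V_n(x_n)\le a(q+x_n)(z_n-x_n). \tag{3}$$

(To check this without derivatives, let $d=z_n-x_n$ and $0<\varepsilon\le1$. Concavity and the equilibrium property give $\varepsilon[V_n(z_n)-V_n(x_n)]\le V_n(x_n+\varepsilon d)-V_n(x_n)\le a\varepsilon d\,(q+x_n+\varepsilon d)$. Divide by $\varepsilon$ and let $\varepsilon\to0$.)

Sum (3) over $n$, and use $q(s-q)\le\frac12(s^2-q^2)$, $\;x_n(z_n-x_n)\le\frac14z_n^2$, and $\sum_nz_n^2\le s^2$:

$$V(\boldsymbol z)-V(\boldsymbol x)\le aq(s-q)+a\sum_nx_n(z_n-x_n)\le\tfrac a2(s^2-q^2)+\tfrac a4s^2. \tag{4}$$

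That is,

$$W(\boldsymbol x)\ge V(\boldsymbol z)-\tfrac{3a}4|\boldsymbol z|^2. \tag{5}$$

Now take $\boldsymbol z=\frac23\boldsymbol y$. Concavity and $V(\boldsymbol 0)\ge0$ give $V(\boldsymbol z)\ge\frac23V(\boldsymbol y)$, so

$$W(\boldsymbol x)\ge\tfrac23V(\boldsymbol y)-\tfrac a3|\boldsymbol y|^2=\tfrac23W(\boldsymbol y).$$

This proves (2).

For tightness we use, as in [7], one large consumer and many small ones. Fix $\tau>0$, and set

$$\boldsymbol x=\tau\,(N+3,1,\dots,1),\qquad q=|\boldsymbol x|=(2N+2)\tau,\qquad U_n(u)=\big(b+a(q+x_n)\big)u. \tag{6}$$

A consumer $n$ who switches to $u$ receives $au(2x_n-u)$, which is largest at $u=x_n$. So $\boldsymbol x$ is a Nash equilibrium. Its surplus is

$$W(\boldsymbol x)=a\Big(\tfrac12q^2+\sum_nx_n^2\Big)=a\tau^2(N+2)(3N+5).$$

The maximal surplus is obtained by serving only consumer 1, and equals $\frac a2(q+x_1)^2=\frac a2\tau^2(3N+5)^2$. The ratio is $(2N+4)/(3N+5)$, which tends to $2/3$. $\square$

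Inequality (5) explains the constant. It says that the equilibrium surplus is at least the *optimal* surplus of a market whose supply curve has the same intercept and is $3/2$ times as steep. Scaling an allocation by $2/3$ shows that such a market retains at least $2/3$ of the original surplus.

If we keep the squares discarded in (4), we find that example (6) is the worst one for each $N$. As we recall, the resulting constant also appears in the work of Pang et al. [9].

**Proposition 2** *Under Assumptions 1 and 2, every Nash equilibrium $\boldsymbol x$ of a game with $N$ consumers satisfies*

$$W(\boldsymbol x)\ge\frac{2N+4}{3N+5}\,W(\boldsymbol y)\quad\text{for all }\boldsymbol y\ge0.$$

*Equality holds in example (6) when $\boldsymbol y$ maximizes $W$.*

*Proof.* We have $q(s-q)=\frac12(s^2-q^2)-\frac12(s-q)^2$ and $x_n(z_n-x_n)=\frac14z_n^2-\frac14(2x_n-z_n)^2$. Hence the right side of (5) may be increased by

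$$\frac a4\Big[2(s-q)^2+\sum_n(2x_n-z_n)^2\Big].$$

The bracket is the sum of the squares of $N+2$ numbers whose total is $s$. By the Cauchy–Schwarz inequality it is at least $s^2/(N+2)$. With $t=(2N+4)/(3N+5)<1$, we obtain $W(\boldsymbol x)\ge V(\boldsymbol z)-\frac a{2t}|\boldsymbol z|^2$. Take $\boldsymbol z=t\boldsymbol y$ and use $V(t\boldsymbol y)\ge tV(\boldsymbol y)$. The equality case was computed above. $\square$

The remaining oligopsony bounds of [7] allow a convex price function but restrict the consumers. They all follow from the classical comparison of a deadweight loss triangle with a surplus rectangle; see [4] for the triangle and [1] for related estimates. The triangle below is the one cut out by the worst case price function of [7]. Derivatives at zero are right derivatives and are assumed finite.

**Theorem 3** *Let Assumption 1 hold with each $U_n$ differentiable, and let $p:[0,\infty)\to\mathbb R$ be continuous, convex, and nondecreasing. If $\boldsymbol x$ is a Nash equilibrium at which all the $U_n'(x_n)$ are equal, then*

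$$W(\boldsymbol x)\ge\frac{2N}{2N+1}\,W(\boldsymbol y)\quad\text{for all }\boldsymbol y\ge0. \tag{7}$$

*Proof.* Let $q=|\boldsymbol x|$, let $\alpha$ be the common marginal utility, and put $h=\alpha-p(q)$. Let $\sigma$ be the right derivative of $p$ at $q$. No consumer gains by buying more, so $h\le\sigma x_n$ for all $n$. Averaging gives $h\le\sigma q/N$. Concavity of the utilities, together with $U_n(0)\ge0$ and the monotonicity of $p$, gives

$$W(\boldsymbol x)\ge\alpha q-qp(q)=hq,\qquad W(\boldsymbol y)-W(\boldsymbol x)\le\int_q^{|\boldsymbol y|}\big(\alpha-p(u)\big)\,du.$$

If $q=0$, then $h\le0$ and the integral is nonpositive. Thus $W(\boldsymbol y)\le W(\boldsymbol x)$ and $W(\boldsymbol x)\ge0$, which imply (7).

If $q>0$, then $h\ge0$, since otherwise a consumer with $x_n>0$ would gain by buying less. The integrand is therefore nonnegative for $u\le q$, so the integral is nonpositive when $|\boldsymbol y|\le q$. For $u\ge q$, convexity of $p$ gives

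$$\alpha-p(u)\le h-\sigma(u-q)\le h\big(1-N(u-q)/q\big).$$

The positive part of the last expression bounds a triangle of area $hq/(2N)$. Hence $W(\boldsymbol y)-W(\boldsymbol x)\le hq/(2N)\le W(\boldsymbol x)/(2N)$, which is (7). $\square$

**Corollary 4** *Let $p$ be as in Theorem 3, and let all consumers have the same differentiable utility $U$, satisfying Assumption 1. A Nash equilibrium $\boldsymbol x$ satisfies (7) in each of the following cases:*

1. *$N=1$, or $\boldsymbol x=\boldsymbol 0$;*
2. *$U$ is linear;*
3. *$\boldsymbol x$ is the only Nash equilibrium;*
4. *$p$ is differentiable at $q=|\boldsymbol x|>0$.*

*Proof.* We check that the marginal utilities agree. This is immediate in the first two cases. In the third, every permutation of $\boldsymbol x$ is an equilibrium, so all the $x_n$ are equal. In the fourth, if $x_m<x_n$, the first order conditions and concavity give

$$U'(x_m)\le p(q)+x_mp'(q)\le p(q)+x_np'(q)=U'(x_n)\le U'(x_m).\qquad\square$$

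This recovers Theorem 3 and Corollaries 7, 8, and 10 of [7]. Their example shows that the monopsony constant $2/3$ is attained. For $U(u)=u$ and $p(q)=\max\{q-1,0\}$, the consumer chooses $1$, while $W(1)=1$ and $W(2)=3/2$.

## 3 Cournot Oligopoly

Now there are $N$ producers. Producer $n$ supplies $x_n\ge0$ at cost $C_n(x_n)$, and $p$ is the inverse demand function. The payoffs and the aggregate surplus are

$$T_n(\boldsymbol x)=x_n\,p(|\boldsymbol x|)-C_n(x_n),\qquad W(\boldsymbol x)=\int_0^{|\boldsymbol x|}p(u)\,du-\sum_nC_n(x_n). \tag{8}$$

**Assumption 3** *Each $C_n:[0,\infty)\to\mathbb R$ is convex, and $C_n(0)=0$.*

The expressions in (8) are exactly those in (1) for the utilities $-C_n$ and the price function $-p$. Section 2 required neither increasing utilities nor nonnegative prices, so it applies directly. This replaces the shifted and truncated correspondence of [7, Theorem 15].

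**Theorem 5** *Let Assumption 3 hold, and let $p(q)=b-aq$ with $a,b>0$. Every Nash equilibrium $\boldsymbol x$ satisfies*

$$W(\boldsymbol x)\ge\tfrac23\max_{\boldsymbol y\ge0}W(\boldsymbol y)$$

*whenever the maximum exists, and in any case $W(\boldsymbol x)\ge\frac23W(\boldsymbol y)$ for all $\boldsymbol y\ge0$. With $N$ producers, $2/3$ may be replaced by $(2N+4)/(3N+5)$. For every $a$, $b$, and $N$, this ratio is attained with nondecreasing linear costs, so the constant $2/3$ is tight.*

*Proof.* The utilities $-C_n$ and the price function $-p(q)=aq-b$ satisfy Assumptions 1 and 2, so Theorem 1 and Proposition 2 give the bounds. Example (6) corresponds to the costs $C_n(u)=(b-a(q+x_n))u$. With $\tau=b/(a(3N+5))$, these are

$$C_1(u)=0,\qquad C_n(u)=\frac{N+2}{3N+5}\,bu\quad(n\ge2),$$

which are nondecreasing. $\square$

When the costs are nondecreasing, the bounds also hold for the truncated demand $\max\{b-aq,0\}$. To see this, let $\boldsymbol x$ be an equilibrium of the truncated game. If $|\boldsymbol x|\ge b/a$, all revenues vanish. Each producer could earn zero by producing nothing, so all costs vanish too, and the surplus takes its largest possible value $b^2/(2a)$. If $|\boldsymbol x|<b/a$, then $\boldsymbol x$ is also an equilibrium of the affine game, where deviations pay no more. Theorem 5 then suffices, because any $\boldsymbol y$ with $|\boldsymbol y|>b/a$ can be scaled down to total $b/a$ without lowering its truncated surplus.

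**Corollary 6** *Let $p$ be continuous, concave, and nonincreasing on $[0,\infty)$. Let all producers have the same differentiable cost $C$, satisfying Assumption 3. A Nash equilibrium $\boldsymbol x$ satisfies (7) if $N=1$, if $\boldsymbol x=\boldsymbol 0$, if $C$ is linear, if $\boldsymbol x$ is the only equilibrium, or if $p$ is differentiable at $|\boldsymbol x|>0$.*

*Proof.* Apply Corollary 4 to $-C$ and $-p$. $\square$

This recovers Corollaries 16–18 of [7]. In the last of these, $C$ is nondecreasing, $p(0)>0=p(q_{\max})$, and $p$ is assumed differentiable only on $(0,q_{\max})$. That is enough, because every equilibrium has $|\boldsymbol x|<q_{\max}$. Otherwise the price would be nonpositive with a negative left derivative, and any active producer would gain by supplying less.

## 4 Conclusion

For affine prices, the two-thirds theorem follows from one inequality and one substitution. The inequality (5) compares an equilibrium with the optimum of a market whose price curve is $3/2$ times as steep. The substitution $\boldsymbol z=\frac23\boldsymbol y$ compares that market with the original one. Concavity of the utilities, or convexity of the costs, is used directly in both steps, so the worst game never has to be found in order to prove the bound.

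## References

[1] S. P. Anderson and R. Renault. Efficiency and surplus bounds in Cournot competition. *Journal of Economic Theory*, 113:253–264, 2003.

[2] J. R. Correa, A. S. Schulz, and N. E. Stier-Moses. A geometric approach to the price of anarchy in nonatomic congestion games. *Games and Economic Behavior*, 64(2):457–469, 2008.

[3] J. R. Correa, A. S. Schulz, and N. E. Stier-Moses. The price of anarchy of the proportional allocation mechanism revisited. In *Web and Internet Economics (WINE)*, 2013.

[4] A. C. Harberger. Monopoly and resource allocation. *American Economic Review*, 44(2):77–87, 1954.

[5] T. Harks and K. Miller. The worst-case efficiency of cost sharing methods in resource allocation games. *Operations Research*, 59(6):1491–1503, 2011.

[6] Z. Jiang, X. Nie, and S. Skoulakis. The welfare gap of strategic storage: universal bounds and price non-linearity. arXiv:2602.19660, 2026.

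[7] R. Johari and J. N. Tsitsiklis. Efficiency loss in Cournot games. Manuscript, January 28, 2005.

[8] R. Johari and J. N. Tsitsiklis. A scalable network resource allocation mechanism with bounded efficiency loss. *IEEE Journal on Selected Areas in Communications*, 24(5):992–999, 2006.

[9] J. Pang, W. Lin, H. Fu, J. Kleeman, E. Bitar, and A. Wierman. Transparency and control in platforms for networked markets. arXiv:1903.04574, 2019.

[10] T. Roughgarden and F. Schoppmann. Local smoothness and the price of anarchy in splittable congestion games. *Journal of Economic Theory*, 156:317–342, 2015.

[11] T. Roughgarden and É. Tardos. How bad is selfish routing? *Journal of the ACM*, 49(2):236–259, 2002.

[12] V. Syrgkanis and É. Tardos. Composable and efficient mechanisms. In *Proceedings of the 45th Annual ACM Symposium on Theory of Computing*, 2013.

[13] J. N. Tsitsiklis and Y. Xu. Efficiency loss in a Cournot oligopoly with convex market demand. arXiv:1203.6675, 2012.
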